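# The Exact State Cost of Fixed-Parameter Kalman Filters for Near-Stationary Inertial Sensors in Single-Axis Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise parameters of an inertial sensor change from one recording to the next. Multi-signal calibration responds by choosing one fixed parameter and running the Kalman filter of the corresponding model. We ask what this restriction loses against an arbitrary linear filter of the same size. We treat a single axis in continuous time and steady state. The sensor error, a sum of white noise, Gauss–Markov processes and a random walk, is integrated $n$ times, and the result is observed in white noise. For estimating this result, every time-invariant linear filter is dominated by the Kalman filter of such a model with at most $\lfloor n/2\rfloor$ more states. The domination holds simultaneously for all sensor parameters and all observation noise levels. The number $\lfloor n/2\rfloor$ cannot be lowered, even if only the average error under one known parameter distribution matters. We then study the fixed parameter with the least average error, assuming that the mean spectrum has more components than the filter and is bounded apart from a random walk. Its filter always reports a variance strictly above the true average, without any inflation. In a long outage of the observations, this inequality persists if the sensor has a random walk and is reversed if it does not.

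**Index Terms:** Inertial Sensor Calibration, Near-Stationarity, Reduced-Order Kalman Filter, Complete Class, Stieltjes Function.

## I. Introduction

An aided inertial navigation system needs a stochastic model of its sensors. The usual choice is white noise plus a few Gauss–Markov (GM) processes, which become AR(1) processes after sampling, and possibly a random walk. Each correlated component adds one state to the Kalman filter. The parameters are fitted to static recordings, for instance by matching wavelet variances [1].

Repeated recordings of one device do not give the same parameters. Bakalli et al. [2], building on [3], describe this by a *near-stationary* model. Each replicate follows a model $F_{\vartheta}$, with $\vartheta$ drawn from an unspecified *internal sensor model* $G$. They summarize $G$ by a fixed parameter, either the mean $\theta^\circ$ or the minimizer $\theta_0$ of an expected wavelet variance distance. Their case study compares the Kalman filter of the pooled fit with those of single replicates.

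All these filters share a restriction: each is the Kalman filter of some fixed $F_\theta$. The restriction is harmless when $G$ is a point mass. When the correlation times vary, however, the mean spectrum leaves the model. The best filter of a given size might then need oscillating modes, or gains that correspond to negative variances. This raises the question: *is anything lost by summarizing a near-stationary sensor by a parameter at all?*

We answer it for one axis in steady state, with $n$ integrations between the sensor and an aiding measurement that has white noise. The case $n=1$ describes a gyroscope with attitude aiding or an accelerometer with velocity aiding. Position aiding gives $n=2$ for an accelerometer and $n=3$ for a gyroscope. Accuracy means the mean squared error of the aided quantity.

1. Every time-invariant linear filter is matched or beaten, on every possible replicate, by one fixed-parameter Kalman filter with at most $\lfloor n/2\rfloor$ more states (Theorem 1).
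2. This number is exact, already for the average error under a known $G$ (Theorem 2). The restriction is thus free for $n=1$, and its worst-case cost is one state for $n=2$ and $n=3$.
3. Suppose that the mean spectrum lies outside the model and is bounded apart from a random walk. Then the most accurate fixed parameter is strictly conservative on average while aiding is available. In long outages it stays conservative exactly when a random walk is present (Theorem 3).

Several lines of work are close to these results. The optimal projection equations [4], [5] give necessary conditions for a reduced-order estimator of a known system. They do not say whether the solution comes from a noise model of a given type. That Bayes rules form a complete class goes back to Wald [6], and extremal spectra are standard in robust filtering [7]. Neither principle bounds the number of states of the dominating filter, which is the point of Theorem 1. Our count borrows the idea of bounding a support through double zeros, familiar from optimal design and mixture likelihoods [8], [9].

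In unweighted $H^2$ model reduction, real poles and positive residues are known to be preserved [10], [11]. The underlying error formula for rational interpolation of Stieltjes functions is classical [12], [13], and Lemma 2 below is a form of it. In our filtering problem this preservation holds for $n=1$ and fails for $n\ge2$.

Conservative covariances are usually obtained by inflating the model. It is made to cover the worst GM parameters [14], their spectra at every frequency [15], or the measured Allan variance [16]. The bounds in [14], [15] hold for each admissible parameter. Ours holds only on average over $G$, but it requires no loss of accuracy within the model, and the fitted spectrum is not an upper bound.

The paper is organized as follows. Sec. II sets up the problem and determines the state cost. Sec. III studies the uncertainty reported by the best fixed parameter. Sec. IV concludes.

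## II. Fixed Filters for Varying Parameters

### A. Near-Stationary Framework

We write spectra as functions of $u=\omega^2$ and set
$$\langle h\rangle:=\frac1{2\pi}\int_{\mathbb R}h(\omega^2)\,d\omega .$$
The error $X$ of a replicate with parameter $\vartheta$ has mean zero and spectral density
$$f_\vartheta(u)=c+\sum_{k}\frac{q_k}{u+\beta_k},\qquad c,q_k,\beta_k\ge0 .$$
Here $c$ is the white noise level. A term with $\beta_k>0$ is a GM process with correlation time $\beta_k^{-1/2}$, and a term with $\beta_k=0$ is a random walk.

Let $\mathcal S$ be the cone of Stieltjes functions
$$f(u)=c+\int_{[0,\infty)}\frac{d\mu(\beta)}{u+\beta},\qquad c\ge0,\quad \mu\ge0,\quad f(1)<\infty . \tag{1}$$
The *order* of $f$ is the number of points in the support of $\mu$. Let $\mathcal S_m$ denote the functions of order at most $m$. These are the spectra of the fixed-parameter models with at most $m$ correlated components.

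**Assumption A (Mean spectrum):** $\mathbb E[f_\vartheta(1)]<\infty$, where $\vartheta\sim G$.

Under this assumption $\bar f:=\mathbb E[f_\vartheta]$ belongs to $\mathcal S$. We write $\bar c$ and $\bar\mu$ for its constant and its measure. Its order may be infinite.

Every $f\in\mathcal S$ can be written as $\int_{[0,\infty]}\frac{1+\beta}{u+\beta}\,d\pi(\beta)$, where $\pi$ has total mass $f(1)$ and $\pi\{\infty\}=c$. Hence
$$f(1)\min(1,1/u)\le f(u)\le f(1)\max(1,1/u). \tag{2}$$
Together with weak compactness of bounded measures on $[0,\infty]$, this gives the following property.

**(C)** Every sequence in $\mathcal S$ has a subsequence that converges pointwise on $(0,\infty)$, either to $+\infty$ or to an element of $\mathcal S$. The same holds with $\mathcal S_m$ in place of $\mathcal S$.

### B. Two Classes of Filters

The navigation error $Z$ and the aiding measurement $Y$ satisfy
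$$\frac{d^nZ}{dt^n}=X,\qquad Y=Z+V,$$
where $n\ge1$ and $V$ is white noise of intensity $r>0$, uncorrelated with $X$. A *filter* is an estimate $\hat Z=H(s)Y$ with $H$ real, rational, stable and strictly proper.

For a nonzero spectrum in $\mathcal S$, the steady-state error is infinite unless $1-H$ has an $n$-fold zero at the origin. The relevant filters with at most $n+m$ states therefore form the class
$$\mathcal H_m:=\Big\{H:\ 1-H(s)=\frac{s^n a(s)}{b(s)}\Big\}.$$
Here $a$ and $b$ are real monic polynomials of degrees $m$ and $n+m$, and $b$ is Hurwitz. Common factors are allowed.

Define monic polynomials $A$ and $B$ by $A(\omega^2)=|a(i\omega)|^2$ and $B(\omega^2)=|b(i\omega)|^2$. Since $Z-\hat Z=(a/b)X-HV$, the steady-state mean squared error is
$$R(H;f)=\langle W_Hf\rangle+rN_H,\qquad W_H:=\frac AB,\quad N_H:=\frac1{2\pi}\int_{\mathbb R}|H(i\omega)|^2d\omega . \tag{3}$$
In particular, the average error over replicates is $R(H;\bar f)$. By rescaling, we take $r=1$ unless stated otherwise, and we write
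$$\Gamma_f(u):=f(u)+u^n .$$

The second class consists of the steady-state Kalman filters $H_g$ of nonzero models $g\in\mathcal S_m$. We use the classical return difference identity [17]. It states that $1-H_g$ is the ratio of the open-loop to the closed-loop characteristic polynomial, and that $|1-H_g(i\omega)|^2=u^n/\Gamma_g(u)$. Thus $H_g\in\mathcal H_m$, with
$$a_g(s)=\prod_k\big(s+\sqrt{\beta_k}\big),\qquad A_g(u)=\prod_k(u+\beta_k),\qquad W_{H_g}=\frac1{\Gamma_g}, \tag{4}$$
where the products run over the distinct components of $g$. The covariance *reported* by this filter is the covariance that its errors would have if $g$ were the true spectrum.

### C. Domination Properties

We begin with two lemmas. The first expresses the excess error as an Itakura–Saito distance, using the contour argument behind Bode's sensitivity integral. Put
$$\psi(x):=x-1-\log x\ge0,\qquad R_*(f):=\langle\log(1+f/u^n)\rangle .$$
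By (2), $R_*(f)$ is finite on $\mathcal S$.

**Lemma 1:** *For $H\in\mathcal H_m$ and $f\in\mathcal S$,*
$$R(H;f)\ge R_*(f)+\langle\psi(W_H\Gamma_f)\rangle,$$
*with equality if $a$ has no zero in the open right half-plane. In particular, $R(H_g;g)=R_*(g)\le R(H;g)$.*

*Proof:* Let $S=1-H$. Then $|H|^2=|S|^2-1+2\operatorname{Re}H$ and $|S(i\omega)|^2=u^nW_H$. Moreover,
$$\frac1{2\pi}\int_{\mathbb R}2\operatorname{Re}H(i\omega)\,d\omega=\lim_{s\to\infty}sH(s),$$
which is the sum of the zeros of $a$ minus the sum of the zeros of $b$. Reflecting the right half-plane zeros of $a$ across the imaginary axis therefore lowers $N_H$ and leaves $W_H$ unchanged. It suffices to treat the case without such zeros.

In that case $\log S+H$ is analytic in the open right half-plane and is $O(s^{-2})$ at infinity. On the imaginary axis it has only finitely many logarithmic singularities. Its integral along the axis thus vanishes. Taking real parts gives $N_H=\langle\psi(u^nW_H)\rangle$, and adding $\langle W_Hf\rangle$ gives the equality. ∎

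The second lemma limits how often a rational function can meet a Stieltjes function. We write $[u_0,\dots,u_L]$ for the divided difference at distinct points.

**Lemma 2:** *Let $f$ be as in (1), with order greater than $m$. Let $d\ge-1$ be an integer, and let $A\ne0$ and $P$ be real polynomials with $\deg A\le m$ and $\deg P\le m+d$. Let $e\in\{0,1\}$ be such that $u^e$ divides $A$, and put*
$$\Pi:=A^2/u^e,\qquad L:=2m+d+1-e .$$
*Then, for distinct $u_0,\dots,u_L>0$,*
$$(-1)^{d+1}[u_0,\dots,u_L]\,\frac{A\,(Af-P)}{u^e}=c_*+\int\frac{|\Pi(-\beta)|\,d\mu(\beta)}{\prod_{i=0}^L(u_i+\beta)}>0, \tag{5}$$
*where $c_*\ge0$ is a constant that vanishes if $d\ge0$. Consequently:*

*(i) $Af-P$ has at most $L$ zeros in $(0,\infty)$.*

*(ii) If it has $L$ zeros $u_1,\dots,u_L$ there, and $w(u)=\prod_{i=1}^L(u-u_i)$, then $A(Af-P)/u^e=(-1)^{d+1}w\rho$, with $\rho$ positive and nonincreasing on $(0,\infty)$.*

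*Proof:* The function on the left of (5) is $\Pi f-AP/u^e$. The divided difference annihilates polynomials of degree less than $L$. These include $AP/u^e$ and, for each $\beta$, the polynomial $(\Pi(u)-\Pi(-\beta))/(u+\beta)$. They also include $c\Pi$ if $d\ge0$. If $d=-1$, then $c\Pi$ contributes $c$ times the square of the coefficient of $u^m$ in $A$.

For the remaining terms, use
$$[u_0,\dots,u_L]\frac1{u+\beta}=\frac{(-1)^L}{\prod_i(u_i+\beta)},\qquad \Pi(-\beta)=(-1)^e|\Pi(-\beta)| .$$
This proves the identity in (5). The integral is positive because $\Pi$ has at most $m$ distinct zeros. Statement (i) follows at once, and (ii) follows by taking $u_0=u$. ∎

We combine this upper bound with a standard lower bound.

**(Z)** Let $h$ be continuous on $(0,\infty)$ with finitely many zeros. If $\langle hp\rangle=0$ for all polynomials $p$ of degree less than $j$, then $h$ has at least $j$ zeros.

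Otherwise, the polynomial with a simple zero at each sign change of $h$ would give a nonzero integral. We can now state the main result.

**Theorem 1:** *Let $n\ge1$, $m\ge0$ and $H\in\mathcal H_m$. There is a nonzero $g\in\mathcal S_{m+\lfloor n/2\rfloor}$ such that*
$$N_{H_g}\le N_H\qquad\text{and}\qquad\langle W_{H_g}f\rangle\le\langle W_Hf\rangle\quad\text{for all }f\in\mathcal S .$$
*Hence the error (3) of $H_g$ is at most that of $H$, for every $f\in\mathcal S$ and every aiding noise intensity $r$.*

*Proof:* Write $W=W_H=A/B$. We take as $g$ the spectrum, of any order, for which $H$ is closest to optimal, and then bound its order.

*Step 1: choice of $g$.* For $g\in\mathcal S$, let
$$D(g):=\langle\psi(W\Gamma_g)\rangle=D(0)+\langle Wg\rangle-R_*(g).$$
Here $D(0)\le N_H<\infty$ by Lemma 1. The function $W$ is positive outside a finite set. By (C) and Fatou's lemma, $D$ therefore attains its minimum at some $g\in\mathcal S$.

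For a constant spectrum $\epsilon>0$, a change of variable gives
$$D(\epsilon)-D(0)=\epsilon\langle W\rangle-\epsilon^{1/(2n)}R_*(1),$$
which is negative for small $\epsilon$. Hence $g\neq0$. By (2), $\Gamma:=\Gamma_g$ is bounded below by a positive multiple of $1+u^n$.

*Step 2: first-order conditions.* Let $f\in\mathcal S$ satisfy $\langle Wf\rangle<\infty$. For $\epsilon>0$,
$$0\le\frac{D(g+\epsilon f)-D(g)}\epsilon=\langle Wf\rangle-\Big\langle\frac1\epsilon\log\Big(1+\frac{\epsilon f}\Gamma\Big)\Big\rangle .$$
Monotone convergence as $\epsilon\downarrow0$ gives
$$\langle f/\Gamma\rangle\le\langle Wf\rangle , \tag{6}$$
and this is trivial when the right side is infinite. Differentiating $D((1+\epsilon)g)$ at $\epsilon=0$ gives
$$\langle g/\Gamma\rangle=\langle Wg\rangle<\infty . \tag{7}$$

*Step 3: the order of $g$.* We may assume that the order exceeds $m$. Let $c$ and $\mu$ represent $g$ as in (1). Put $e=1$ if $\mu\{0\}>0$ and $e=0$ otherwise. If $e=1$, then (7) gives $\langle W/u\rangle<\infty$, so $A(0)=0$. Define
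$$h:=W-\frac1\Gamma=\frac{Ag-P}{B\,\Gamma},\qquad P:=B-u^nA .$$
Since $A$ and $B$ are monic, $\deg P\le m+n-1$. By Lemma 2 with $d=n-1$, the function $h$ has at most $2m+n-e$ zeros in $(0,\infty)$.

Let $\Delta(\beta):=\langle h/(u+\beta)\rangle$. This function is smooth for $\beta>0$, and it is also defined at $\beta=0$ if $e=1$. By (6), $\Delta\ge0$ and $\langle h\rangle\ge0$. By (7) and Fubini's theorem,
$$c\langle h\rangle+\int\Delta\,d\mu=0 .$$
Hence $\Delta(0)=0$ if $e=1$. Also, $\Delta$ vanishes at every positive support point of $\mu$. Such a point is an interior minimum, so $\Delta'$ vanishes there too.

Take any $\ell$ distinct positive support points $\beta_1,\dots,\beta_\ell$. By partial fractions,
$$\Big\langle\frac{h\,p}{u^e\prod_k(u+\beta_k)^2}\Big\rangle=0\qquad\text{whenever }\deg p<2\ell+e .$$
By (Z), $h$ has at least $2\ell+e$ zeros. Comparing the two counts gives
$$2\ell+e\le2m+n-e .$$
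The support of $\mu$ is therefore finite and has at most $m+\lfloor n/2\rfloor$ points.

*Step 4: conclusion.* By (4), inequality (6) is the second assertion. Lemma 1 gives $\langle g/\Gamma\rangle+N_{H_g}\le\langle Wg\rangle+N_H$, and (7) reduces this to $N_{H_g}\le N_H$. ∎

The dominating model depends only on $H$, and not on $G$. Taking $f=\bar f$ gives the following.

**Corollary 1:** *Under Assumption A,*
$$\inf_{0\ne g\in\mathcal S_{m+\lfloor n/2\rfloor}}R(H_g;\bar f)\ \le\ \inf_{H\in\mathcal H_m}R(H;\bar f)\ \le\ \inf_{0\ne g\in\mathcal S_m}R(H_g;\bar f).$$
*For $n=1$ the three quantities are equal.*

The next result shows that even this weaker statement needs all $\lfloor n/2\rfloor$ extra states. With one fewer, the excess error can be larger by an arbitrary factor.

**Theorem 2:** *Let $n\ge2$, $m\ge1$ and $M=m+\lfloor n/2\rfloor-1$. There are constants $C_1,C_2>0$ and finitely supported internal sensor models $G_\epsilon$, whose replicates consist of white noise and exactly $m$ GM processes, such that for all small $\epsilon>0$*
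$$\inf_{H\in\mathcal H_m}R(H;\bar f)-R_*(\bar f)\le C_1\epsilon^{2n-1/2},$$
$$\inf_{0\ne g\in\mathcal S_M}R(H_g;\bar f)-R_*(\bar f)\ge C_2\,\epsilon^{2n-2}.$$

*Proof:* All implied constants depend only on $m$ and $n$. Put $\kappa=\lfloor n/2\rfloor$ and
$$\bar f(u)=1+\sum_{k=1}^m\frac1{u+k}+\varphi(\epsilon u),\qquad\varphi(v):=\sum_{j=1}^\kappa\frac1{v+j}.$$
The measure $\bar\mu$ has $M+1$ atoms: mass $1$ at each $k$, and mass $1/\epsilon$ at each $j/\epsilon$. To define $G_\epsilon$, keep the white noise, choose $m$ of the atoms uniformly at random, and multiply their masses by $(M+1)/m$. The mean spectrum is then $\bar f$.

*Upper bound.* Let $\varphi_n$ be the Taylor polynomial of $\varphi$ at $0$ of degree $n-1$. The remainder of the geometric series gives $|\varphi(v)-\varphi_n(v)|\le\kappa v^n/(1+v)$ for $v\ge0$. Let $\Phi$ be obtained from $\Gamma_{\bar f}$ by replacing $\varphi$ with $\varphi_n$. Then
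$$\Big|\frac{\Phi}{\Gamma_{\bar f}}-1\Big|\le\frac{\kappa\,\epsilon^n}{1+\epsilon u}.$$

Take $a(s)=\prod_{k=1}^m(s+\sqrt k)$ and $B=A\Phi$. For small $\epsilon$, $B$ is a monic polynomial of degree $m+n$ that is positive on $[0,\infty)$. It therefore equals $|b(i\omega)|^2$ for a real monic Hurwitz polynomial $b$. By Lemma 1, the resulting filter in $\mathcal H_m$ has excess error
$$\langle\psi(\Gamma_{\bar f}/\Phi)\rangle\lesssim\epsilon^{2n}\langle(1+\epsilon u)^{-2}\rangle\lesssim\epsilon^{2n-1/2}.$$

*Lower bound.* Write $g\in\mathcal S_M$ as $P/A$, with $\deg P\le M$ and
$$A(u)=\prod_{k=1}^M\frac{u+\beta_k}{1+\beta_k},\qquad\beta_k\ge0 .$$
Then $A(1)=1$ and $1\le A\le2^M$ on $[1,2]$. Lagrange interpolation over the $M+1$ atoms $\beta$ of $\bar\mu$ gives
$$1=\sum_\beta A(-\beta)\prod_{\beta'\ne\beta}\frac{1+\beta'}{\beta'-\beta}.$$
The product is $O(1)$ for $\beta=k$ and $O(\epsilon^m)$ for $\beta=j/\epsilon$. So either $|A(-k)|\gtrsim1$ for some $k$, or $|A(-j/\epsilon)|\gtrsim\epsilon^{-m}$ for some $j$.

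Apply (5) with $M$ in place of $m$ and $d=e=0$. For distinct $u_0,\dots,u_{2M+1}\in[1,2]$, both alternatives give
$$\big|[u_0,\dots,u_{2M+1}]\,A^2(\bar f-g)\big|\ge\int\frac{A(-\beta)^2\,d\bar\mu(\beta)}{(2+\beta)^{2M+2}}\gtrsim\epsilon^{2M+1-2m}=\epsilon^{2\kappa-1}\ge\epsilon^{n-1}.$$

Fix $2M+2$ disjoint closed subintervals of $[1,2]$ of positive length, and let $u_i$ minimize $|\bar f-g|$ on the $i$-th one. The coefficients of the divided difference are then bounded. Hence $|\bar f-g|\gtrsim\epsilon^{n-1}$ throughout one of the intervals.

On $[1,2]$ the function $\Gamma_{\bar f}$ is bounded uniformly in $\epsilon$. Also, $\psi(1/(1+x))\gtrsim\min(x^2,1)$ for $x>-1$. Taking $x=(g-\bar f)/\Gamma_{\bar f}$ gives $\langle\psi(\Gamma_{\bar f}/\Gamma_g)\rangle\gtrsim\epsilon^{2n-2}$, and Lemma 1 completes the proof. ∎

The fixed parameter in [2] is also meant to predict the sampled error signal itself. For that task the restriction is free. In discrete time put $u=|1-e^{i\omega}|^2\in[0,4]$. An AR(1) process with coefficient $\phi\in(0,1]$ and innovation variance $\eta^2$ has spectrum $(\eta^2/\phi)/(u+(1-\phi)^2/\phi)$. Thus $\mathcal S_m$ again describes white noise plus at most $m$ such processes.

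A stable one-step predictor with $m$ states has error filter $a(z)/b(z)$ in the lag $z$. Here $a$ and $b$ are real polynomials of degree at most $m$, $a(0)=b(0)=1$, and $b$ has no zero in the closed unit disc.

**Proposition 1:** *For every such predictor there is a nonzero $g\in\mathcal S_m$ whose steady-state Kalman predictor has no larger mean squared error, simultaneously for all $f\in\mathcal S$.*

*Proof:* In this proof, $\langle\cdot\rangle$ is the average over $\omega\in[-\pi,\pi]$. The error is $\langle Wf\rangle$, where $W=|a/b|^2=A/B$ and $A,B$ have degree at most $m$ in $u$.

Minimize $\langle\psi(Wg)\rangle$ over $\mathcal S$. This functional is finite at $g=1$ and infinite at $g=0$, so (C) and Fatou's lemma give a nonzero minimizer $g$. By (2), $1/g$ is bounded on $(0,4]$. Step 2 of Theorem 1, with $g$ in place of $\Gamma$, gives $\langle f/g\rangle\le\langle Wf\rangle$ on $\mathcal S$ and $\langle Wg\rangle=1$.

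If the order of $g$ exceeded $m$, Step 3 would apply on $(0,4)$ to $h=(Ag-B)/(Bg)$, with $d=0$. It would give $2\ell+e\le2m+1-e$, that is $\ell+e\le m$, a contradiction. So $g\in\mathcal S_m$.

By the Kolmogorov–Szegő formula, the Kalman predictor of $g$ has error $\sigma^2\langle f/g\rangle$ under $f$, where $\log\sigma^2=\langle\log g\rangle$. Jensen's formula gives $\langle\log W\rangle\ge0$. Hence $\log\sigma^2\le\langle\log(Wg)\rangle\le\log\langle Wg\rangle=0$, so $\sigma^2\le1$. ∎

### D. Discussion

These results justify the fixed-parameter approach in the present setting and give its exact cost. For prediction, or with one integration, no time-invariant linear filter of the same size does better than a suitable fixed parameter. With position aiding ($n=2$ or $3$), one more component suffices and may be needed.

The filter may therefore need more components than any single replicate has. Choosing the number of components by inspecting individual replicates cannot reveal this.

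## III. Impact on Navigation Uncertainty

We now fix the number $m$ of components in the filter. A *best fixed model* is a nonzero $g\in\mathcal S_m$ that minimizes the average error $R(H_g;\bar f)$. Put $\bar q=\bar\mu\{0\}$, and let $e=1$ if $\bar q>0$ and $e=0$ otherwise.

**Assumption B (Heterogeneity):** $m\ge e$, and the order of $\bar f$ is greater than $m$.

**Assumption C (Low frequencies):** $\bar f(u)-\bar q/u$ is bounded on $(0,\infty)$.

Assumption B holds if each replicate has exactly $m\ge1$ components and the set of their correlation times is not almost surely constant. Assumption C holds if the intensities and the GM correlation times are bounded. The continuous-time versions of the two simulation settings in [2] satisfy both, with $(m,e)=(1,0)$ and $(2,1)$.

We first show that a best fixed model interpolates the mean spectrum.

**Proposition 2:** *Under Assumptions A to C, a best fixed model exists. Every such $g$ has order exactly $m$, has a positive white noise level, and contains a random walk if and only if $e=1$. With $\Pi=A_g^2/u^e$,*
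$$g-\bar f=\frac{w\rho}{\Pi},\qquad w(u)=\prod_{i=1}^{2m+1-e}(u-u_i), \tag{8}$$
*where the $u_i>0$ are distinct and $\rho$ is positive and nonincreasing. Moreover, the functional*
$$\mathcal L(p):=\Big\langle\frac{(g-\bar f)\,p}{\Pi\,\Gamma_g^2}\Big\rangle,\qquad\deg p<2m+2n-e,$$
*has the following properties:*

*(i) $\mathcal L(p)=0$ if $\deg p<\deg w$.*

*(ii) $\mathcal L(p)>0$ if $\deg p\ge\deg w$ and $p$ has nonnegative coefficients.*

*Proof:* By Lemma 1, we minimize $\mathcal E(g):=\langle\psi(\Gamma_{\bar f}/\Gamma_g)\rangle$ over $\mathcal S_m$. We have $\mathcal E(u^{-e})<\infty$ and $\mathcal E(0)=\infty$. By (C) and Fatou's lemma, a nonzero minimizer exists. Let $g$ be any minimizer and write $\Gamma=\Gamma_g$.

*Step 1: the random walk.* If $e=1$, then $g$ contains a random walk, since otherwise $\Gamma_{\bar f}/\Gamma$ is of order $1/u$ near zero and $\mathcal E(g)=\infty$.

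Let $e=0$ and suppose that $g$ contains a term $q/u$ with $q>0$. Replace it by $q/(u+\epsilon)$. This lowers $\Gamma$ by $\delta=q\epsilon/(u(u+\epsilon))$ and changes $\mathcal E$ by
$$\Big\langle\frac{\Gamma_{\bar f}\,\delta}{\Gamma(\Gamma-\delta)}\Big\rangle+\Big\langle\log\Big(1-\frac\delta\Gamma\Big)\Big\rangle .$$
The first integrand is at most $\epsilon\Gamma_{\bar f}/q$ for $u\le1$ and at most $q\epsilon\Gamma_{\bar f}u^{-2n-2}$ for $u\ge1$. The first term is thus $O(\epsilon)$. The second integrand is negative everywhere. For $u\le\epsilon\le1$ we have $\delta\ge q/(2u)$ while $u\Gamma$ is bounded, so there it is below a negative constant. The second term is thus at most a negative multiple of $\sqrt\epsilon$. For small $\epsilon$ this contradicts minimality.

It follows that $g$ and $\bar f$ are $O(1+u^{-e})$, and that $\Gamma$ is at least a positive multiple of $u^{-e}+u^n$. For the variations below we may therefore differentiate under the integral. The derivative of $\mathcal E$ in a direction $\dot g$ is $\langle h\dot g\rangle$, where $h:=(g-\bar f)/\Gamma^2$.

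*Step 2: the order.* Suppose that $g$ has order less than $m$. We may then add white noise, or any GM component, or more random walk if $e=1$. Each of these derivatives is nonnegative, and integrating them gives $\langle h\bar f\rangle\ge0$. Rescaling $g$ gives $\langle hg\rangle=0$. Hence $\langle(g-\bar f)^2/\Gamma^2\rangle\le0$, so $g=\bar f$. This contradicts Assumption B.

*Step 3: interpolation.* Varying the $q_k$ and the positive $\beta_k$ gives $\mathcal L(p)=0$ for $\deg p<2m-e$. Varying the white noise level $c$ of $g$ gives $\mathcal L(\Pi)\ge0$, with equality if $c>0$.

Suppose that $c=0$. Then $P=A_gg$ has degree less than $m$. By (Z) and Lemma 2 with $d=-1$, we have $\bar f-g=w_0\rho_0/\Pi$, where $\rho_0>0$ and $w_0$ is monic of degree $2m-e$. The polynomial $\Pi$ is monic of the same degree, so
$$\mathcal L(\Pi)=\mathcal L(w_0)=-\Big\langle\frac{w_0^2\rho_0}{\Pi^2\Gamma^2}\Big\rangle<0,$$
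a contradiction. Thus $c>0$ and $\mathcal L(p)=0$ for $\deg p\le2m-e$. Now (Z) and Lemma 2 with $d=0$ give (8), and (i) follows.

*Step 4: positivity.* Let $p$ be as in (ii), and let $Q\neq0$ be its quotient on division by $w$. The expansion of $1/w$ in powers of $1/u$ has nonnegative coefficients, because all $u_i$ are positive. So $Q$ has nonnegative coefficients. By (i) and (8),
$$\mathcal L(p)=\mathcal L(wQ)=\Big\langle\frac{w^2Q\rho}{\Pi^2\Gamma^2}\Big\rangle>0 .$$
∎

By (8), the model $g$ lies above $\bar f$ on some frequency bands and below it on others. The error in the reported variance nevertheless has a fixed sign.

**Theorem 3:** *Under Assumptions A to C, let $g$ be a best fixed model.*

*(i) In steady state, the variance that its Kalman filter reports for $Z$ is strictly larger than the true mean squared error averaged over $G$. If $n\ge2$, the same holds for every nonzero linear combination of $Z$ and $\dot Z$. If $n\ge3$, it also holds for $\ddot Z$.*

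*(ii) Suppose that aiding stops in steady state and that the filter propagates its model for a time $T$. As $T\to\infty$, the ratio of the true average squared error of $Z$ to its reported variance tends to $\lim_{u\downarrow0}\bar f(u)/g(u)$. This limit is greater than one if $e=0$ and smaller than one if $e=1$.*

*Proof:* (i) Let $E_j$ be the error in the estimate of the $j$-th derivative of $Z$, and let $\gamma_{j+1}$ be the gain of that state. For $j\le n-2$,
$$\dot E_j=E_{j+1}-\gamma_{j+1}(E_0+V).$$
The transfer functions from $X$ to $E_0$, $E_1$ and $E_2$, when these states exist, are therefore $a_g/b_g$ multiplied by $1$, by $s+\gamma_1$ and by $s^2+\gamma_1s+\gamma_2$. Here $b_g$ is the closed-loop characteristic polynomial.

For $n\ge2$, the first diagonal entry of the algebraic Riccati equation for the reported covariance $\Sigma$ reads $2\Sigma_{12}=\Sigma_{11}^2$. That is, $2\gamma_2=\gamma_1^2$. The squared gains from $X$ to $E_0$, to $\alpha_0E_0+\alpha_1E_1$ and to $E_2$ are thus $\chi/\Gamma_g$, with
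$$\chi=1,\qquad\chi=\alpha_1^2u+(\alpha_0+\alpha_1\gamma_1)^2,\qquad\chi=u^2+\gamma_2^2,$$
respectively. In each case $\chi$ is nonzero, has nonnegative coefficients, and has degree at most $n-1$.

The aiding noise contributes equally to the reported and true values. The reported value minus the true average is therefore
$$\langle(g-\bar f)\chi/\Gamma_g\rangle=\mathcal L(\chi\,\Pi\,\Gamma_g).$$
The function $\Pi\Gamma_g=(A_g/u^e)(A_gg+u^nA_g)$ is a polynomial of degree $2m+n-e$ with nonnegative coefficients. Proposition 2(ii) shows that the difference is positive.

(ii) Write $X=X^{\rm s}+X^{\rm w}$, where $X^{\rm w}$ is the random walk (zero if $e=0$). By Assumption C, $X^{\rm s}$ has a bounded mean spectrum.

Consider the vector formed by $E_0,\dots,E_{n-1}$, the negatives of the estimated GM states and, if $e=1$, the error in the estimate of $X^{\rm w}$. During aiding it follows the stable closed-loop dynamics of the filter, driven by $V$, by $X^{\rm s}$ and by the increments of $X^{\rm w}$. It thus has finite mean square when aiding stops at time $0$. Its free propagation contributes $O(T^{n-1+e})$ to the root mean square error of $Z$ at time $T$.

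The rest of the error is
$$\int_0^T\frac{(T-t)^{n-1}}{(n-1)!}\big(X^{\rm s}_t+X^{\rm w}_t-X^{\rm w}_0\big)\,dt .$$
By Parseval's identity and dominated convergence, its mean square for $e=0$ is asymptotic to
$$\frac{\bar f(0)\,T^{2n-1}}{(2n-1)\,((n-1)!)^2}.$$
For $e=1$ the random walk dominates, and the mean square is asymptotic to $\bar q\,T^{2n+1}/((2n+1)(n!)^2)$. In both cases the free propagation is negligible.

The reported variance is given by the same calculation with $g$ in place of $\bar f$, which proves the limit. Finally, by (8), $\lim_{u\downarrow0}u^e(g-\bar f)$ is nonzero and has the sign of $w(0)$, namely $(-1)^{1-e}$. ∎

**Example:** Both signs can be checked directly when $n=1$ and $m=0$. Let each replicate be white noise plus one GM process, with random variance $v>0$ and random correlation time $1/\lambda$, both bounded. The Kalman filter of $g=k^2$ is $k/(s+k)$. It reports the variance $k$, while its average error is
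$$R=\frac k2+\frac{\bar c}{2k}+\mathbb E\Big[\frac v{k(k+\lambda)}\Big].$$
At a minimizing $k$ we have $k^2=\bar c+2\,\mathbb E[v(2k+\lambda)/(k+\lambda)^2]$. Hence
$$k-R=\mathbb E\Big[\frac v{(k+\lambda)^2}\Big]>0,\qquad g(0)=k^2<\bar c+2\,\mathbb E\Big[\frac v\lambda\Big]=\bar f(0).$$

The last result has two purposes. It shows that the loss for $n\ge2$ is not confined to the examples of Theorem 2. It also shows that the best parameter cannot be determined from the sensor alone.

**Proposition 3:** *Let Assumptions A to C hold.*

*(i) If $n\ge2$, some filter in $\mathcal H_m$ has strictly smaller average error than every Kalman filter of a nonzero model in $\mathcal S_m$.*

*(ii) For each $n\ge1$, a given $g\in\mathcal S_m$ is a best fixed model for at most one aiding noise intensity $r$.*

*Proof:* (i) Let $g$ be a best fixed model. Keep $a=a_g$ and take $B=A_g(\Gamma_g-\epsilon u)$. Since $n\ge2$, this polynomial is monic of degree $m+n$, and it is positive on $[0,\infty)$ for small $\epsilon$. It therefore defines a filter in $\mathcal H_m$. By Lemma 1, its excess error is $\langle\psi(\Gamma_{\bar f}/(\Gamma_g-\epsilon u))\rangle$. The derivative at $\epsilon=0$ is $-\mathcal L(u\Pi)$, which is negative by Proposition 2(ii).

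(ii) For general $r$, Proposition 2 holds with $\Gamma_g$ replaced by $\Gamma_r:=g+ru^n$. Suppose that $g$ is best for both $r$ and $r'>r$. The polynomial $w$ is the same in both cases, since it is determined by the zeros of $g-\bar f$. Put $p=w/(u-u_1)$ and $\zeta=(\Gamma_r/\Gamma_{r'})^2$. Applying Proposition 2(i) at both intensities and using (8) gives
$$\Big\langle\frac{p^2\rho}{\Pi^2\Gamma_r^2}\,(u-u_1)\big(\zeta(u)-\zeta(u_1)\big)\Big\rangle=0 .$$
But $u^n/g$ is strictly increasing, so $\zeta$ is strictly decreasing. The integrand is then negative outside a finite set, a contradiction. ∎

**Remark 1:** The improvement in (i) amounts to giving a negative variance to a white noise that enters after the first integration. No admissible parameter can do this. Part (ii) applies to the models given by $\theta_0$ and $\theta^\circ$ in [2], for any fixed weighting matrix. Neither depends on $r$, so each can minimize the average error for at most one aiding accuracy. This does not say that their loss is large.

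## IV. Conclusions

For single-axis, steady-state estimation of the aided quantity, summarizing a near-stationary sensor by a fixed parameter costs exactly $\lfloor n/2\rfloor$ states in the worst case. With these states, one Kalman filter dominates any given time-invariant linear filter on all replicates at once. Under Assumptions A to C, the most accurate fixed parameter is conservative on average during aiding. In long outages it remains so if and only if the sensor has a random walk.

The results require no parametric form for $G$. They apply in particular to the weighted empirical distribution of the individual fits, when it satisfies the stated assumptions. We have not treated the sampling error of those fits, the uniqueness of the best fixed model, coupled axes, or time-varying and adaptive filters. Whether a comparable state bound holds for the joint estimation of all navigation states remains open.
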